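# Training greedy networks: Learned weights make OMP near-minimax for every measurement matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** OMP-Net is an unrolled version of Orthogonal Matching Pursuit (OMP) with one trainable weight per column of the measurement matrix. Experiments indicate that its weights can learn hidden sparsity structure and restore recovery from too few measurements. We prove that they can be trained efficiently, and that the resulting decoder is optimal up to constants. We stop the network by a budget on its weights and train it by a multiplicative rule. For every matrix with normalized columns and every distribution of sparse signals, its failure probability is then at most a constant times the minimax failure probability of the activation frequencies, plus a sampling term. The minimax benchmark ranges over all decoders, including inefficient ones that know the distribution. No isometry, coherence, independence or gap condition is assumed. With a random matrix, the trained network also competes with the best matrix designed for those frequencies, at a constant factor in the number of measurements. Finally, we show that weights computed from frequencies alone can fail completely, that the sampling term is necessary, and that fitting a fixed-depth OMP-Net exactly to its training set is NP-hard.

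## 1. Introduction

*Algorithm unrolling* turns an iterative solver into a neural network and fits some of its parameters to data. The aim is a method that adapts to the signals at hand and still admits recovery guarantees. Achieving this requires a guarantee for the parameters that training actually produces.

Mohammad-Taheri, Colbrook and Brugiapaglia [1] brought greedy sparse recovery into this framework. Their *OMP-Net* multiplies the selection scores of OMP by trainable weights, and relaxes the selection by softsort so that gradients can pass through it. They prove that the relaxed algorithm follows OMP when the softsort temperature is small relative to the gaps between scores. They also observe numerically that training uncovers the hidden support structure of the data, and gives accurate recovery in a regime where OMP fails.

This observation raises two questions. *Can useful weights provably be learned? If so, how much is lost by using a weighted greedy algorithm instead of an arbitrary decoder?*

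One weight per index is naturally matched to one statistic per index, namely the probability $p_j$ that $x_j\neq0$. We show that a trained OMP-Net exploits these statistics as well as any decoder can, up to constants. After $n$ examples, and for every matrix,

$$
\mathbb P(\text{trained OMP-Net fails})\ \lesssim\ \text{minimax failure probability for }(p_j)\ +\ \sum_j\min\{p_j,1/n\}.
$$

The constants depend only on the tolerated noise amplification.

### 1.1. Main contributions

1. We give a stopping rule and a polynomial-time training rule for OMP-Net, and prove the inequality above (Theorem 3.1).
2. We prove a version for arbitrary sequences of examples. Either training makes few mistakes, or its mistakes identify a problem that no decoder can solve (Theorem 3.2).
3. For random matrices, we show that the required number of measurements is governed by the entropy of the frequencies. We also show that the trained network competes with every pair of a matrix and a decoder designed for them (Theorem 4.2).
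4. We show that neither counting frequencies nor exact loss minimization can replace the training rule, and that the sampling term cannot be improved in general (Section 5).

We keep the weighted layers of [1], but use exact selection and a different training rule. Remark 3.4 relates the trained network to its softsort version.

### 1.2. A look at the literature

Weighted sparse recovery is well understood when suitable weights are supplied. Rauhut and Ward [2] assume a weighted restricted isometry property, and Bah and Ward [3] bound the number of Gaussian measurements required. Needell, Saab and Woolf [4] treat general support estimates under isometry conditions. The choice of $\ell^1$ weights from known support probabilities is studied for Gaussian matrices in [5, 6, 7]. For Gaussian measurements, Jalal, Karmalkar, Dimakis and Price [8] prove that posterior sampling is nearly optimal for each known prior. Their benchmark is finer than ours, but it comes without a general efficient algorithm.

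For unrolled soft thresholding, available results include the existence of good parameters [9] and generalization bounds [10]. We know of no earlier result that compares an efficiently trained sparse recovery network with all decoders, for an arbitrary matrix.

Our proofs draw on several earlier ideas. The analysis of OMP with spare iterations goes back to Zhang [11]. Greedy selection by gain per unit cost appears in the structured sparsity theory of Huang, Zhang and Metaxas [12], and another weighted OMP is proposed in [13]. The training rule is a form of Littlestone's Winnow algorithm [14], and its relative entropy analysis and online-to-batch conversion are standard in online learning. Kelner, Koehler, Meka and Rohatgi [15] also find a diagonal scaling by repeated halving. Their scaling is for the LASSO, depends only on the matrix, and is assumed to exist.

The new step is to connect these tools. When OMP-Net fails on a signal that its weights favor, it exposes an ill-conditioned set of columns. Such a set is a negative example for Winnow. By linear programming duality, the same sets also give a lower bound for every decoder.

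### 1.3. Notation

We write $[N]=\{1,\dots,N\}$ and $t_+=\max\{t,0\}$. The symbol $\|\cdot\|$ denotes the $\ell^2$-norm, and logarithms are natural. For $u\in\mathbb R^N$ and $V\subseteq[N]$, we set $u(V)=\sum_{j\in V}u_j$. The restrictions of a vector and a matrix to the indices in $V$ are $x_V$ and $A_V$. All measurement matrices have columns of norm one.

### 1.4. Outline of the paper

Section 2 defines the benchmark and the network. Section 3 presents the training rule and the main theorems. Section 4 treats undersampled recovery, Section 5 gives the negative results, and Section 6 lists open questions. Complete proofs are in Appendices A–D.

## 2. Preliminaries

Fix $A\in\mathbb C^{m\times N}$, a sparsity bound $k\ge1$ and a parameter $\alpha\in(0,1]$. The choice $k=N$ is allowed. The user selects $\alpha$ to specify the tolerated noise amplification, so it is not a hypothesis on $A$. Set

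$$
K=\frac{256}{\alpha^2},\qquad s=\left\lfloor\frac{65k}{\alpha^2}\right\rfloor .
$$

### 2.1. Structured sparse recovery

We observe $y=Ax+e$, where the pair $(x,e)$ has an unknown law $\mathcal D$. As usual in robust recovery, the error $e$ may depend on the signal. The *profile* of $\mathcal D$ is the vector $p$ with entries

$$
p_j=\mathbb P(x_j\ne0).
$$

For any $p\in[0,\infty)^N$, define the *minimax failure probability*

$$
R_A(p,s)=\sup_{\mathcal D'}\ \inf_{\Delta}\ \mathbb P_{\mathcal D'}\big(\|\Delta(Ax+e)-x\|>\|e\|/\alpha\big).
$$

The supremum is over laws with $s$-sparse signals and profile at most $p$ entrywise. The infimum is over all measurable, possibly randomized, decoders. The decoder may depend on $\mathcal D'$, which can only make the benchmark smaller.

### 2.2. Deficient sets and covers

A set $V\subseteq[N]$ is *deficient* if $\|Az\|<\alpha\|z\|$ for some $z$ supported in $V$. A *cover* is a vector $v\in[0,1]^N$ such that $v(V)\ge1$ for every deficient $V$ with $|V|\le s$. The all-one vector is always a cover. Put

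$$
\nu_A(p,s)=\min\Big\{\sum_jp_jv_j:\ v\text{ is a cover}\Big\}.
$$

**Proposition 2.1 (A lower bound for all decoders).** *For every $A$, $p$ and sparsity level $s$,*

$$
R_A(p,s)\ge\tfrac12\min\{1,\nu_A(p,s)\}.
$$

Thus, whenever recovery is possible, some weighting makes all deficient sets expensive and typical supports cheap. Covers are used only in the analysis. The algorithms never compute one.

### 2.3. OMP-Net with a budget

As in [1], each layer selects the index that maximizes $w_j|(A^*r)_j|$, where $r$ is the residual and the weights $w$ are shared across layers. We parametrize the weights by *costs* $u_j=w_j^{-2}$. The network stops when it cannot afford its next selection.

> **Algorithm 1: OMP-Net with a budget.**
>
> **Input:** matrix $A$, observation $y$, costs $u\in(0,1]^N$.
>
> Let $U^{(0)}=\emptyset$ and $x^{(0)}=0$. For $\ell=0,1,\dots$ repeat:
>
> 1. Compute $c^{(\ell)}=A^*(y-Ax^{(\ell)})$. Let $j_\ell$ be the first maximizer of $|c^{(\ell)}_j|/\sqrt{u_j}$.
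> 2. Stop if $c^{(\ell)}=0$ or $u(U^{(\ell)})+u_{j_\ell}>1/2$.
> 3. Set $U^{(\ell+1)}=U^{(\ell)}\cup\{j_\ell\}$. Let $x^{(\ell+1)}$ minimize $\|y-Az\|$ over $z$ supported in $U^{(\ell+1)}$.
>
> **Output:** the last iterate $\Delta_u(y)$ and the last selected set $U$.

Each accepted column has nonzero correlation with the residual, so it lies outside the span of the earlier ones. The least-squares solutions are therefore unique, and $|U|\le m$. The network is not given the noise level.

We say that the network *fails* on $(x,e)$ if

$$
\|\Delta_u(Ax+e)-x\|>4\|e\|/\alpha .
$$

Without noise, success means exact recovery. We write $\operatorname{Risk}(u)$ for the probability of failure under $\mathcal D$.

**Proposition 2.2 (Failures expose deficient sets).** *Let $S=\operatorname{supp}(x)$, and suppose that $u(S)\le\alpha^2/32$. If the network fails on $(x,e)$, then $S\cup U$ is deficient.*

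This statement involves only the true columns and the selected ones. That is why no global property of $A$ will be needed.

## 3. Training greedy networks

By Proposition 2.2, every failure has one of two explanations. Either the true support is too expensive, or a deficient set is too cheap. Training corrects whichever occurs. Since a training example contains both $x$ and $y$, it determines $e=y-Ax$, and failure can be checked.

> **Algorithm 2: Training OMP-Net.**
>
> **Input:** $A$, $k$, $\alpha$, and examples $(x_t,y_t)$, $t\in[n]$, with supports $S_t$ of size at most $k$.
>
> Let $u=(1,\dots,1)$. For $t=1,\dots,n$ repeat:
>
> 1. Record $u^{(t)}=u$. Run Algorithm 1 on $y_t$, and let $U_t$ be the selected set.
> 2. If the network fails and $u(S_t)>\alpha^2/32$, halve every $u_j$ with $j\in S_t$ and $u_j>\alpha^2/(64k)$.
> 3. Otherwise, if the network fails, double every $u_j$ with $j\in S_t\cup U_t$.
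>
> **Output:** $\hat u=u^{(t)}$ for a uniformly random $t\in[n]$.

Training uses one forward pass per example. Every network encountered has at most $\min\{m,64k/\alpha^2\}$ layers (Appendix B). Its sampling error is measured by

$$
\varepsilon_n(p)=\sum_{j=1}^N\min\{p_j,1/n\}.
$$

This is at most $N/n$, and unused columns contribute nothing to it.

**Theorem 3.1 (Trained OMP-Net is near-minimax).** *Let $A$ be any matrix with normalized columns. Let $\mathcal D$ be any law with $k$-sparse signals, and let $p$ be its profile. Train on $n$ independent examples from $\mathcal D$. Then the following hold.*

*(i) Comparison with all decoders:*

$$
\mathbb E\operatorname{Risk}(\hat u)\le 2K\,R_A(p,s)+K\varepsilon_n(p).
$$

*(ii) Comparison with all covers: for every cover $v$, with $S=\operatorname{supp}(x)$,*

$$
\mathbb E\operatorname{Risk}(\hat u)\le\mathbb E\big(Kv(S)-1\big)_++K\varepsilon_n(p).
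$$

Part (i) loses a factor $4$ in the error, a factor $2K$ in the failure probability and a factor $65/\alpha^2$ in the sparsity level. None of these depends on the matrix, the dimensions or the distribution. Part (ii) is sharper when the support cost is concentrated, since its first term can vanish.

Theorem 3.1 follows from a deterministic result.

**Theorem 3.2 (Training on arbitrary data).** *Run Algorithm 2 on any sequence of examples with $k$-sparse signals. Let $F$ be the set of rounds in which the network fails.*

*(i) For every cover $v$,*

$$
|F|\le K\sum_{j=1}^N(1-v_j)+\sum_{t\in F}\big(Kv(S_t)-1\big).
$$

*(ii) Let $T=\bigcup_{t\in F}S_t$, and suppose that $|F|>K|T|$. Let $q_j$ be the fraction of rounds $t\in F$ with $j\in S_t$. Then $R_A(Kq,s)\ge1/2$.*

*Proof (sketch).* We track the unnormalized relative entropy between $v$ and $u$. Doubling decreases it because the doubled set is deficient, hence expensive for $v$ and cheap for $u$. Halving decreases it unless $v(S_t)$ is large. Summing these changes gives (i), and Proposition 2.1 then gives (ii). See Appendix B for the complete proofs of both theorems. ∎

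In words, training makes at most $KN$ mistakes unless the profile of those mistakes, multiplied by $K$, admits a distribution on which every decoder fails half the time.

**Remark 3.3 (Gradients).** Apart from the lower limit on the costs, the updates are exponentiated gradient steps of size $\log2$. Halving corresponds to the loss $u(S_t)$ and doubling to the loss $-u(S_t\cup U_t)$, with $U_t$ held fixed. These losses have nonzero gradients even where the selected indices are locally constant. Training therefore does not require differentiating argsort.

**Remark 3.4 (Softsort).** The learned weights can be loaded into the differentiable network of [1]. Suppose that each accepted selection has a unique maximizer, and run that network for the same number of layers. As its temperature tends to zero, its output tends to $\Delta_u(y)$. Indeed, by induction each softsort row tends to the selected coordinate vector, and least squares is continuous at a matrix of full column rank. This is the asymptotic argument of [1], with weights. Theorems 3.1 and 3.2 themselves allow ties.

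## 4. Recovery in the undersampled regime

The training experiment in [1] draws all supports from a hidden set $T$. For this model we obtain a bound independent of $N$.

**Corollary 4.1 (Hidden support set).** *Suppose that all supports lie in $T$, and that no subset of $T$ of size at most $s$ is deficient. Then Algorithm 2 fails at most $128|T|/\alpha^2$ times on any sequence of examples.*

*Proof.* The indicator of $[N]\setminus T$ is a cover. Theorem 3.2(i) gives $|F|\le K|T|-|F|$. ∎

The columns outside $T$ are arbitrary. In particular, the corollary applies with $\alpha=\sigma_{\min}(A_T)$ whenever $A_T$ is injective.

For a general profile, define the information content of a support and its mean by

$$
h(S)=\sum_{j\in S}\Big(1+\log\frac1{p_j}\Big),\qquad H(p)=\sum_{j:\,p_j>0}p_j\Big(1+\log\frac1{p_j}\Big).
$$

**Theorem 4.2 (Random measurements compete with designed ones).** *There is a universal constant $C$ with the following property. Take $\alpha=1/2$ and fix a profile $p$. Draw the columns of $A$ independently and uniformly from the unit sphere of $\mathbb R^m$. Each statement below holds with probability at least $1-\exp(-m/100)$ over $A$, simultaneously for all laws with $k$-sparse signals and profile $p$.*

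*(i) If $m\ge CH(p)$, then*

$$
\mathbb E\operatorname{Risk}(\hat u)\le\mathbb E\Big(\frac{Ch(S)}m-1\Big)_++C\varepsilon_n(p).
$$

*(ii) If $d=\lfloor m/400\rfloor\ge1$, then*

$$
\mathbb E\operatorname{Risk}(\hat u)\le C\inf_BR_B(p,N)+C\varepsilon_n(p),
$$

*where the infimum is over all $B\in\mathbb C^{d\times N}$ with normalized columns.*

*Proof (sketch).* A weighted union bound gives explicit covers for $A$. For (ii), a packing argument shows that every cover for $B$ dominates one of them, after sorting and up to a constant. See Appendix C. ∎

For supports uniform among the $k$-subsets of a hidden set $T$, we have $h(S)=k(1+\log(|T|/k))$. Once $m\ge Ch(S)$, the expected risk is at most $C|T|/n$. Part (ii) says that knowing the profile when designing the matrix and the decoder gains only constant factors.

## 5. Limits of training

A simpler approach would estimate the frequencies $p_j$ and set $w_j=\phi(p_j)$ for some function $\phi$. This can fail even when the frequencies are known exactly.

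**Proposition 5.1 (Frequencies alone do not determine good weights).** *For every $\epsilon>0$, there are a matrix and a noiseless law whose frequencies $p_j$ are all equal, with the following properties. Both OMP and $\ell^1$-minimization with equal weights fail with probability at least $1-\epsilon$. With $\alpha=1/2$ and sufficiently large $n$, the trained network has expected risk at most $\epsilon$.*

Good weights must therefore reflect the interaction between the data and the matrix. Learning this interaction has an unavoidable cost.

**Proposition 5.2 (The sampling term is necessary).** *Let $1\le d\le2n$ and $A=[I_d,I_d]$. For every procedure that learns a decoder from $n$ examples, there is a noiseless law with $1$-sparse signals such that $R_A(p,s)=0$ and $\varepsilon_n(p)=d/(2n)$, while the expected failure probability is at least $\varepsilon_n(p)/4$.*

Finally, consider minimizing the squared training loss at depth equal to the sparsity, as in the experiment of [1]. At zero temperature, this problem is intractable.

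**Theorem 5.3 (Exact fitting is NP-hard).** *Given a real matrix with normalized columns and a list of $6$-sparse vectors, it is NP-hard to decide whether some positive weight vector makes six iterations of weighted OMP recover all of them from noiseless measurements. Ties are broken by column order, and the matrix entries can be taken from a fixed finite set of algebraic numbers.*

Algorithm 2 avoids this problem by allowing spare layers and competing with a different benchmark.

## 6. Conclusions and future research

The weights introduced in OMP-Net can be learned with one forward pass per example. For every measurement matrix, they make the network near-minimax over distributions with the given activation frequencies.

Several questions remain. First, our constants are large, and we do not know whether their dependence on $\alpha^{-2}$ is necessary. Second, the benchmark ignores correlations between support indices. Weights that depend on earlier selections might capture tree or block structure as well. Third, we give no convergence guarantee for gradient descent on the squared loss at positive temperature, and no counterpart of Theorem 3.1 for the IHT-Net of [1].

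## Appendix A. Proofs of Propositions 2.1 and 2.2

*Proof of Proposition 2.1.* If there is no deficient set of size at most $s$, then $\nu_A(p,s)=0$ and there is nothing to prove. Otherwise, let $V$ range over these sets. The constraints $v_j\le1$ do not affect the minimum defining $\nu_A$, since truncation at one preserves the covering inequalities. Linear programming duality gives

$$
\nu_A(p,s)=\max\Big\{\sum_V\lambda_V:\ \lambda\ge0,\ \sum_{V\ni j}\lambda_V\le p_j\text{ for all }j\Big\}.
$$

Scale a maximizer down, if necessary, to have total mass $\min\{1,\nu_A(p,s)\}$. For each $V$, choose $z^V$ supported in $V$ with $\|Az^V\|<\alpha\|z^V\|$.

With probability $\lambda_V$, let $(x,e)=\pm(z^V,-Az^V)$ with a uniformly random sign. With the remaining probability, let $(x,e)=(0,0)$. The signals are $s$-sparse, the profile is at most $p$, and the observation is always zero. Any output $\xi$ of a decoder satisfies

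$$
\max\{\|\xi-z^V\|,\|\xi+z^V\|\}\ge\|z^V\|>\|Az^V\|/\alpha .
$$

Conditionally on $V$, the decoder therefore fails with probability at least $1/2$. ∎

The next proof uses Hardy's inequality [16]: for nonnegative $f\in L^2(0,\infty)$,

$$
\int_0^\infty\bar f(t)^2\,dt\le4\int_0^\infty f(t)^2\,dt,\qquad\text{where }\ \bar f(t)=\frac1t\int_0^tf.
$$

*Proof of Proposition 2.2.* Assume that $S\cup U$ is not deficient. We show that the network succeeds. Let $L=|U|$, $r_\ell=y-Ax^{(\ell)}$ and $D_\ell=\|r_\ell\|^2$. For $0\le\ell\le L$,

$$
\alpha\|x-x^{(\ell)}\|\le\|A(x-x^{(\ell)})\|\le\|r_\ell\|+\|e\|. \tag{A.1}
$$

It suffices to prove that $\|r_L\|\le3\|e\|$. Suppose otherwise. Residual norms do not increase, so $\|r_\ell\|>3\|e\|$ for all $\ell\le L$.

*Part I: the remaining signal.* Put $J_\ell=S\setminus U^{(\ell)}$ and $\kappa=16/(9\alpha^2)$. By (A.1),

$$
\|x_{J_\ell}\|^2\le\|x-x^{(\ell)}\|^2\le\kappa D_\ell. \tag{A.2}
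$$

Let $M_\ell=\max_j|c^{(\ell)}_j|/\sqrt{u_j}$. The residual is orthogonal to the selected columns, so

$$
D_\ell=\operatorname{Re}\langle r_\ell,y\rangle
=\operatorname{Re}\langle c^{(\ell)}_{J_\ell},x_{J_\ell}\rangle+\operatorname{Re}\langle r_\ell,e\rangle .
$$

The last term is at most $D_\ell/3$. Hence

$$
\tfrac23D_\ell\le M_\ell\sum_{i\in J_\ell}\sqrt{u_i}\,|x_i|. \tag{A.3}
$$

In particular $M_L>0$, so the network stopped because of its budget:

$$
\sum_{\ell=0}^Lu_{j_\ell}>\tfrac12. \tag{A.4}
$$

*Part II: rearrangement.* Let $f$ be the nonincreasing step function that takes the value $\sqrt{u_i}/|x_i|$ on an interval of length $|x_i|^2$ for each $i\in S$, and vanishes beyond $\|x\|^2$. Then $\int f^2=u(S)$, and $\bar f$ is nonincreasing.

The sum in (A.3) is the integral of $f$ over a set of measure $\|x_{J_\ell}\|^2$. By (A.2) and monotonicity, it is at most $\kappa D_\ell\,\bar f(\kappa D_\ell)$. Thus

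$$
M_\ell^{-2}\le\tfrac94\kappa^2\,\bar f(\kappa D_\ell)^2. \tag{A.5}
$$

*Part III: the total cost.* Define $D_{L+1}$ as the squared residual that would result from accepting $j_L$. Adding $c^{(\ell)}_{j_\ell}$ to coordinate $j_\ell$ of $x^{(\ell)}$ reduces the squared residual by $|c^{(\ell)}_{j_\ell}|^2$, since the columns are normalized. Least squares does at least as well, so

$$
D_\ell-D_{\ell+1}\ge u_{j_\ell}M_\ell^2\qquad(0\le\ell\le L).
$$

By (A.5) and the monotonicity of $\bar f$,

$$
u_{j_\ell}\le\tfrac94\kappa^2\bar f(\kappa D_\ell)^2(D_\ell-D_{\ell+1})
\le\tfrac94\kappa\int_{\kappa D_{\ell+1}}^{\kappa D_\ell}\bar f(t)^2\,dt .
$$

These intervals have disjoint interiors. Summing and applying Hardy's inequality gives

$$
\sum_{\ell=0}^Lu_{j_\ell}\le9\kappa\,u(S)=\frac{16\,u(S)}{\alpha^2}\le\frac12 .
$$

This contradicts (A.4). ∎

## Appendix B. Proofs of Theorems 3.1 and 3.2

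Throughout training,

$$
\frac{\alpha^2}{128k}<u_j\le1\qquad(j\in[N]).
$$

The lower bound holds because only costs above $\alpha^2/(64k)$ are halved. The upper bound holds because every doubled cost is at most $1/2$ before doubling. Since $u(U_t)\le1/2$, it follows that $|U_t|\le64k/\alpha^2$ and $|S_t\cup U_t|\le s$.

*Proof of Theorem 3.2.* **(i)** With the convention $0\log0=0$, define

$$
\Phi(u)=\sum_{j=1}^N\Big(v_j\log\frac{v_j}{u_j}-v_j+u_j\Big).
$$

Every summand is nonnegative. Initially, $\Phi\le\sum_j(1-v_j)$. We claim that a failed round $t$ changes $\Phi$ by at most $v(S_t)-2/K$.

In a halving round, let $S'\subseteq S_t$ be the set of halved indices. Before the update,

$$
u(S')\ge u(S_t)-k\cdot\frac{\alpha^2}{64k}>\frac{\alpha^2}{64}.
$$

The change in $\Phi$ is therefore

$$
v(S')\log2-\tfrac12u(S')\le v(S_t)-\frac{\alpha^2}{128}=v(S_t)-\frac2K.
$$

In a doubling round, $V=S_t\cup U_t$ is deficient by Proposition 2.2 and has size at most $s$. Hence $v(V)\ge1$. Also, $u(V)\le1/32+1/2$. The change in $\Phi$ is

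$$
u(V)-v(V)\log2\le\frac{17}{32}-\log2<-\frac1{128}\le v(S_t)-\frac2K.
$$

This proves the claim. Successful rounds leave $\Phi$ unchanged, and its final value is nonnegative. Thus

$$
\sum_{t\in F}\Big(\frac2K-v(S_t)\Big)\le\sum_j(1-v_j).
$$

Multiplying by $K$ and rearranging proves (i).

**(ii)** Take a cover attaining $\nu=\nu_A(q,s)$, and raise its entries outside $T$ to one. Its value is unchanged because $q$ vanishes there. Part (i) gives

$$
|F|\le K|T|+|F|(K\nu-1).
$$

As $|F|>K|T|$, we obtain $\nu_A(Kq,s)=K\nu>1$. Proposition 2.1 completes the proof. ∎

*Proof of Theorem 3.1.* **(ii)** The vector $u^{(t)}$ is independent of example $t$. Therefore

$$
\mathbb E\operatorname{Risk}(\hat u)=\frac1n\sum_{t=1}^n\mathbb E\operatorname{Risk}(u^{(t)})=\frac{\mathbb E|F|}n.
$$

Let $Z=\{j:p_j\le1/n\}$. Obtain a cover $v'$ from $v$ by raising its entries on $Z$ to one. Then $\sum_j(1-v'_j)\le N-|Z|$, and

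$$
(Kv'(S)-1)_+\le(Kv(S)-1)_++K|S\cap Z|.
$$

Apply Theorem 3.2(i) to $v'$, and bound its last sum by the sum of the positive parts over all $n$ rounds. Taking expectations gives

$$
\mathbb E\operatorname{Risk}(\hat u)\le\mathbb E(Kv(S)-1)_++K\Big(\frac{N-|Z|}n+\sum_{j\in Z}p_j\Big).
$$

The expression in parentheses equals $\varepsilon_n(p)$.

**(i)** Since $\mathbb Ev(S)=\sum_jp_jv_j$, applying (ii) to an optimal cover gives

$$
\mathbb E\operatorname{Risk}(\hat u)\le K\nu_A(p,s)+K\varepsilon_n(p). \tag{B.1}
$$

The risk is at most one, so we may replace $\nu_A$ by $\min\{1,\nu_A\}$. Now apply Proposition 2.1. ∎

## Appendix C. Proof of Theorem 4.2

Here $\alpha=1/2$ and $K=2^{10}$. We use three standard facts from [17, Chapters 8–10].

- If $G$ is an $m\times r$ standard Gaussian matrix with $r\le m$, then $\mathbb P(\sigma_{\min}(G)<\sqrt m-\sqrt r-t)\le\exp(-t^2/2)$ for $t>0$.
- If $g$ is a standard Gaussian vector in $\mathbb R^m$, then $\mathbb P(\|g\|>\sqrt m+t)\le\exp(-t^2/2)$ for $t>0$.
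- For integers $1\le t<j$, a set of size $j$ has at least $(j/(4t))^{t/2}$ subsets of size $t$ whose pairwise intersections have size less than $t/2$.

**Lemma C.1 (Covers for random matrices).** *Fix $q\in[0,1]^N$ with $\sum_jq_j\le m/200$, and set*

$$
v_j=\min\Big\{1,\frac{200}m\Big(1+\log\frac1{q_j}\Big)\Big\},
$$

*with $v_j=1$ if $q_j=0$. With probability at least $1-\exp(-m/100)$, every deficient set $V$, of any size, satisfies $v(V)\ge1$.*

*Proof.* Generate $A$ by normalizing the columns of a standard Gaussian matrix $G$. Consider a nonempty $V$ with $v(V)<1$. None of its entries is truncated, so

$$
|V|+\sum_{j\in V}\log\frac1{q_j}<\frac m{200}. \tag{C.1}
$$

Apply the Gaussian estimates with $t=\sqrt m/5$. Except with probability $(|V|+1)\exp(-m/50)$, we have $\sigma_{\min}(G_V)\ge0.7\sqrt m$, and every column of $G_V$ has norm at most $1.2\sqrt m$. In that event $\sigma_{\min}(A_V)\ge7/12$, so $V$ is not deficient.

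By (C.1), $|V|+1\le\exp(|V|)\le\exp(m/200)\prod_{j\in V}q_j$. Summing over $V$ bounds the total exceptional probability by

$$
\exp\Big(-\frac m{50}+\frac m{200}\Big)\prod_j(1+q_j)\le\exp\Big(-\frac m{100}\Big).\qquad∎
$$

For $d\ge1$, define

$$
\psi_j=0\quad(j\le d),\qquad\psi_j=\min\Big\{1,\frac{1+\log(j/d)}d\Big\}\quad(j>d).
$$

**Lemma C.2 (Covers for arbitrary matrices).** *If $p_1\ge\dots\ge p_N$ and $B\in\mathbb C^{d\times N}$ has normalized columns, then*

$$
\nu_B(p,N)\ge\frac1{32}\sum_jp_j\psi_j.
$$

*Proof.* Let $v$ cover all deficient sets of $B$, and let $v_{(j)}$ be its $j$th smallest entry. By the rearrangement inequality, it suffices to prove $v_{(j)}\ge\psi_j/32$ for $j>d$.

Let $J$ index the $j$ smallest entries, and let $r$ be the least size of a deficient subset of $J$. Linear dependence gives $r\le d+1$, and the covering inequality gives $v_{(j)}\ge1/r$. If $r\le2$, we are done. Otherwise, $t=\lfloor(r-1)/2\rfloor$ satisfies $1\le t\le d/2$ and $2t<r\le4t$.

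Take at least $(j/(4t))^{t/2}$ subsets of $J$ as in the third fact above. On each one, choose a sign vector $z$ with $\|Bz\|\le\sqrt t$. This is possible because random signs give $\mathbb E\|Bz\|^2=t$. Two of the chosen vectors satisfy $\|z-z'\|>\sqrt t$. Their difference has fewer than $r$ nonzero entries, all in $J$, so $\|Bz-Bz'\|>\sqrt t/2$.

The balls of radius $\sqrt t/4$ around the points $Bz$ are thus disjoint and lie in a ball of radius $5\sqrt t/4$. Comparing volumes in real dimension $2d$ yields $(j/(4t))^{t/2}\le5^{2d}$. Using $t\le d/2$, we obtain

$$
1+\log\frac jd\le1+\log2+\frac{4d\log5}t\le\frac{8d}t.
$$

Hence $v_{(j)}\ge1/(4t)\ge\psi_j/32$. ∎

*Proof of Theorem 4.2.* Take $C=2^{18}$.

**(i)** We have $\sum_jp_j\le H(p)\le m/200$. Lemma C.1 with $q=p$ gives a cover satisfying $v(S)\le200h(S)/m$. Apply Theorem 3.1(ii), noting that $200K\le C$.

**(ii)** Relabel the indices so that $p$ is nonincreasing. Apply Lemma C.1 with $q_j=\min\{1,(d/j)^2\}$, whose sum is at most $2d\le m/200$. The entries $v_j$ with $j\le d$ have total at most $200d/m\le1/2$. Every deficient set therefore receives at least $1/2$ from its other indices.

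It follows that the vector with $v'_j=0$ for $j\le d$ and $v'_j=\min\{1,2v_j\}$ for $j>d$ is a cover. It satisfies $v'_j\le2\psi_j$. By Lemma C.2, for every $B$,

$$
\nu_A(p,s)\le2\sum_jp_j\psi_j\le64\,\nu_B(p,N).
$$

Combine (B.1), the bound $\operatorname{Risk}\le1$ and Proposition 2.1 for $B$. This gives

$$
\mathbb E\operatorname{Risk}(\hat u)\le128K\,R_B(p,N)+K\varepsilon_n(p).\qquad∎
$$

## Appendix D. Proofs of the results in Section 5

*Proof of Proposition 5.1.* Fix $\mu\in(0,1/2)$. For sufficiently large $d$, there are $M=\lceil d/\mu\rceil$ unit vectors $g_1,\dots,g_M\in\mathbb R^d$ with pairwise inner products at most $\mu$ in absolute value. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality and a union bound.

Let $k=d+1$. Take orthonormal vectors $f_{b,i}$, for $b\in[M]$ and $i\in[k]$, orthogonal to $\mathbb R^d$. The columns of $A$ are the $d$ coordinate vectors of $\mathbb R^d$, which we call *decoys*, and the vectors

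$$
a_{b,i}=\frac{g_b}{\sqrt k}+f_{b,i}-\frac1k\sum_{l=1}^kf_{b,l}.
$$

The columns within a block $b$ are orthonormal. Columns in different blocks have inner product at most $\mu/k$ in absolute value. Let $x$ be uniform among the indicators of the $M$ blocks and of the $d$ individual decoys. Every frequency equals $1/(M+d)$.

A block signal has observation $y=\sqrt k\,g_b\in\mathbb R^d$. For a nonzero residual $r\in\mathbb R^d$, some decoy has correlation at least $\|r\|/\sqrt d$. Every block column has correlation at most $\|r\|/\sqrt k$. Thus OMP selects only decoys until its residual vanishes. Moreover, the decoys represent $y$ with $\ell^1$-norm at most $\sqrt{kd}<k=\|x\|_1$. Both methods therefore fail with probability at least $M/(M+d)\ge1-\mu$.

By Gershgorin's theorem, a set of fewer than $k/(2\mu)$ block columns has Gram eigenvalues at least $1/2$, so it is not deficient. Hence $v=1$ on the decoys and $v=2\mu/k$ elsewhere is a cover. It has $\sum_jp_jv_j\le3\mu$. By (B.1), the expected risk is at most $K(3\mu+N/n)$. Choose $\mu$ small and then $n$ large. ∎

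*Proof of Proposition 5.2.* For each $i\in[d]$, designate one of the identical columns $i$ and $i+d$ as active. Let $x$ be the indicator of any given active column with probability $1/(2n)$, and zero with the remaining probability. Then $\varepsilon_n(p)=d/(2n)$. The active columns form an orthonormal basis, so a decoder that knows them has error at most $\|e\|$ under every law with profile at most $p$. Hence $R_A(p,s)=0$.

Now make the $d$ designations independently and uniformly. With probability

$$
\frac d{2n}\Big(1-\frac1{2n}\Big)^n\ge\frac d{4n},
$$

the test signal uses a pair that did not occur in training. Neither the training set nor the test observation then reveals its active member, so the decoder fails with conditional probability at least $1/2$. Some fixed designation therefore gives expected failure probability at least $d/(8n)$. ∎

*Proof of Theorem 5.3.* We reduce from deciding whether a $3$-uniform hypergraph has a vertex $2$-coloring with no monochromatic edge. This problem is NP-complete [18].

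*Construction.* Take orthonormal vectors $f_i,g_i$ for the vertices $i$, together with six further orthonormal vectors $z_0,\dots,z_5$. The *main columns* are

$$
a_i^\pm=\frac{4f_i\pm3g_i}5\quad\text{for each vertex }i,\qquad
b_E=\frac1{\sqrt3}\sum_{i\in E}g_i\quad\text{for each edge }E.
$$

For each main column $a$, add the *chain columns* $\cos(l\pi/20)\,a+\sin(l\pi/20)\,z_0$ for $l=1,\dots,9$. Add $z_0,\dots,z_5$ as columns too. No two columns are parallel.

All training signals have six coefficients equal to one. There is an *edge signal* on $\{a_i^\pm:i\in E\}$ for each edge $E$. There is a *calibration signal* on $\{b,z_1,\dots,z_5\}$ for each column $b\notin\{z_1,\dots,z_5\}$. Recovery in six iterations occurs exactly when all six support columns are selected.

*Correlations.* Consider an edge signal while all selections are correct. The planes spanned by $f_i,g_i$ are mutually orthogonal. For $i\in E$, the residual in plane $i$ has three possible forms.

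- Before either column is selected, it is $8f_i/5$. Both columns have correlation $1.28$.
- After only $a_i^\sigma$ is selected, it is $(72f_i-96\sigma g_i)/125$. The remaining column has correlation $0.9216$.
- After both are selected, it is zero.

Suppose that exactly one column has been selected in each of the three planes, all with the same sign. Then $b_E$ has absolute correlation $96\sqrt3/125>1.33$. In every other state, each column $b_{E'}$ has absolute correlation at most $192/(125\sqrt3)<0.89$. A chain column always has at most $\cos(\pi/20)$ times the absolute correlation of its main column.

*A coloring gives weights.* Let $\sigma$ be a proper coloring by signs. Give $a_i^{\sigma_i}$ weight $1+\delta$, and give all other columns weight one. For sufficiently small $\delta>0$, an edge signal first selects its three columns $a_i^{\sigma_i}$. Their signs are not all equal, so it then selects the other three support columns.

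For a calibration signal, each unselected support column has correlation one, and every other column has absolute correlation below one. These signals are also recovered when $\delta$ is small.

*Weights give a coloring.* Suppose that $w>0$ recovers every training signal. When $b$ is selected in its calibration signal, the residual is $b$ plus a sum of some of $z_1,\dots,z_5$. Therefore $w_b\ge w_{b'}|\langle b,b'\rangle|$ for every column $b'\notin\{z_1,\dots,z_5\}$.

Any two main columns are joined through $z_0$ by $20$ chain steps, each with inner product $\cos(\pi/20)$. Their weights thus differ by a factor of at most

$$
\cos(\pi/20)^{-20}<1.3 .
$$

Color $i$ by the sign of whichever of $a_i^\pm$ has larger weight, using the column order for ties. Since $1.28>1.3\cdot0.9216$, the first three selections for an edge signal lie in different planes. They are exactly the columns specified by this coloring. If the edge were monochromatic, then $b_E$ would outscore every remaining support column at the fourth step, because $1.33>1.3\cdot0.9216$. This contradicts recovery, so the coloring is proper.

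The construction has polynomial size and uses a fixed finite set of algebraic entries. ∎
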